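\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

\title{Learning One-Hidden-Layer Networks to Relative Error\\ via Sharp Moment Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which activations $\sigma$ a linear combination of $k$ neurons $\sigma(v_i\cdot x)$, with unit vectors $v_i\in\R^d$ and arbitrary real weights, can be learned to small \emph{relative} error under the Gaussian distribution. Diakonikolas and Kane observed that three ReLUs cannot. We give a complete answer when the labels carry Gaussian noise of any fixed relative size, however small. If $\sigma$ has $k-1$ square-integrable derivatives, every fixed accuracy is achievable in time polynomial in $d$. Otherwise no finite number of samples suffices, even in the plane. For the sigmoid, tanh, softplus, SiLU and GELU, relative error $\eps$ is achieved with $\tilde O_k(d^{\lfloor k/2\rfloor+1}/\eps^2)$ samples. The main tool is an optimal inequality between the norms of the tensors $\sum_i w_iv_i^{\otimes t}$ at different orders $t$. It also gives sharp Markov--Bernstein inequalities that depend only on the width. For example, every sigmoid network $F$ of this form satisfies $\|\nabla F\|_2\le O(k)\|F\|_2$.
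\end{abstract}

\section{Introduction}

Learning guarantees for one-hidden-layer networks usually rest on one of two assumptions. Either the hidden directions are well conditioned, as in~\cite{JSA15}, or the output weights are bounded, as in~\cite{CDGKM23,CN23,DK24}. Both assumptions exclude the same situation, in which nearly parallel neurons carry huge weights that almost cancel. Such a network can have norm one and be as well behaved as any other function. It is therefore natural to ask when it has to be excluded.

Fix an activation $\sigma\in L_2(N(0,1))$. Throughout, a \emph{width-$k$ network} is a function
\[
F(x)=\sum_{i=1}^k w_i\,\sigma(v_i\cdot x),\qquad w_i\in\R,\quad v_i\in\R^d,\quad \|v_i\|_2=1,
\]
and norms of functions are taken under $N(0,I)$. For $\sigma=\relu$, Diakonikolas and Kane~\cite{DK24} learn $F$ to error $\eps$ in time $(dk/\eps)^{O(k)}$, provided that $\sum_i|w_i|\le1$. They point out that error $\eps\|F\|_2$ is unattainable, because three ReLUs can cancel exactly outside an arbitrarily thin wedge. They also suggest that their method extends to other activations, again with bounded weights. These two remarks lead to our question.
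\begin{quote}
\emph{For which activations and which widths is a bound on the weights needed?}
\end{quote}

\begin{definition}[Learning to Relative Error]
At noise level $\eta\in[0,1]$, the learner receives i.i.d.\ samples $(X,y)$, where $X\sim N(0,I_d)$, $y=F(X)+\xi$, and $\xi\sim N(0,\eta^2\|F\|_2^2)$ is independent of $X$. It \emph{learns to relative error $\eps$} if, for every width-$k$ network $F$, its output $\tilde F$ satisfies $\|\tilde F-F\|_2\le\eps\|F\|_2$ with probability at least $9/10$.
\end{definition}

\paragraph{Our Results.}
Let $c_0,c_1,\dots$ be the normalized Hermite coefficients of $\sigma$. We write $\sigma\in\W^j$ if $\sum_t c_t^2t^j<\infty$. Equivalently, $\sigma$ has $j$ weak derivatives in $L_2(N(0,1))$. The answer to the question is that each additional neuron costs exactly one derivative.

\begin{theorem}[Smoothness Threshold]\label{thm:main}
Let $\sigma\in L_2(N(0,1))$ and $k\ge1$.
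\begin{enumerate}[label=(\alph*)]
\item If $\sigma\in\W^{k-1}$, there is an integer $m=m(\sigma,k)$ such that, for every $\eps>0$ and $\eta\in[0,1]$, width-$k$ networks can be learned to relative error $\eps$ with $O_{\sigma,k,\eps}(d^{2m})$ samples and in time $O_{\sigma,k,\eps}(d^{O(m)})$.
\item If $\sigma\notin\W^{k-1}$, then for every $\eta\in(0,1]$ and every $N$, no learner with $N$ samples achieves relative error $1/2$, even for $d=2$.
\end{enumerate}
\end{theorem}

Thus the largest learnable width is $1$ for the threshold function, $2$ for the ReLU, $3$ for the ELU, and $\ell+1$ for $\relu^\ell$. For powers of the ReLU, the threshold is the same without noise (Remark~\ref{rem:noiseless}). The theorem makes no assumption on which coefficients $c_t$ vanish. These only affect the exponent $m$.

In this generality, our bound can depend very badly on $\eps$. For the smooth activations in common use, the dependence is nearly optimal.

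\begin{definition}[Regular Activation]\label{def:regular}
Let $\alpha\in[1,2]$. We call $\sigma$ \emph{$\alpha$-regular} if there are $r\in\{1,2\}$, $A\ge1$ and a function $g$ such that
\[
\sigma^{(r)}(z)=\int_0^\infty\cos(\omega z)\,g(\omega)\,d\omega,
\qquad A^{-1}e^{-A\omega^\alpha}\le g(\omega)\le Ae^{-\omega^\alpha/A}.
\]
In statements about regular activations, implied constants may depend on $\sigma$.
\end{definition}

Standard Fourier transforms give the following examples, with $g$ listed up to a positive factor.
\begin{center}
\begin{tabular}{lccl}
activation & $r$ & $\alpha$ & $g(\omega)$\\\hline
sigmoid & 1 & 1 & $\omega/\sinh(\pi\omega)$\\
tanh & 1 & 1 & $\omega/\sinh(\pi\omega/2)$\\
softplus & 2 & 1 & $\omega/\sinh(\pi\omega)$\\
SiLU & 2 & 1 & $\omega^2\cosh(\pi\omega)/\sinh^2(\pi\omega)$\\
erf & 1 & 2 & $e^{-\omega^2/4}$\\
GELU & 2 & 2 & $(1+\omega^2)e^{-\omega^2/2}$
\end{tabular}
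\end{center}

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
Let $\sigma$ be $\alpha$-regular, $0<\eps<1/10$ and $\eta\in[0,1]$. Width-$k$ networks can be learned to relative error $\eps$ with
\[
d^{\lfloor k/2\rfloor+1}\,\eps^{-2}\,\big(k\log(d/\eps)\big)^{O(k)}
\]
samples and in time $(dk\log(1/\eps))^{O(k)}\eps^{-2}$.
\end{theorem}

The learner is improper: it outputs a polynomial in $k$ linear forms. It needs no estimate of $\|F\|_2$. At constant noise, $\Omega(\eps^{-2})$ samples are needed even to find the weight of one known neuron. The algorithm uses the labels only through correlations. For such algorithms, the $d^{\Omega(k)}$ lower bound of~\cite{DKKZ20} already applies at constant relative error, and its construction is not specific to ReLUs.

Both theorems come from an inequality for the moment tensors $M_t=\sum_{i=1}^kw_iv_i^{\otimes t}$.

\begin{theorem}[Sharp Moment Extrapolation]\label{thm:extra}
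There is a universal constant $C\ge 1$ with the following property. Let $k\ge2$, let $v_1,\dots,v_k\in\R^d$ be unit vectors, and let $w_1,\dots,w_k\in\R$. If $t\ge s\ge k-1$ and $t\equiv s\pmod 2$, then
\[
k^{-1}\|M_s\|_2^2\;\le\;\|M_t\|_2^2\;\le\;(Ct/s)^{k-1}\|M_s\|_2^2 .
\]
For $d\geq 2$ and all such $k,s,t$, the factor on the right cannot be replaced by one smaller than $(t/(es))^{k-1}$. For $s\le k-2$, it can happen that $M_s=0$ while $M_t\neq0$ for all large $t$.
\end{theorem}

A further consequence is that narrow smooth networks obey the basic inequalities for low-degree polynomials, whatever their weights and however close their directions. We write $F^{>D}$ for the part of the Hermite expansion of $F$ of degree greater than $D$.

\begin{theorem}[Weight-Free Inequalities]\label{thm:poly}
Let $\sigma$ be $\alpha$-regular. Every width-$k$ network $F$, in any dimension, satisfies:
\begin{enumerate}[label=(\alph*)]
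\item $\|F^{>D}\|_2\le \exp\big(O(k)-\Omega(D^{\alpha/2})\big)\|F\|_2$ for all $D\ge0$;
\item $\|\nabla F\|_2\le O(k^{1/\alpha})\|F\|_2$;
\item $\|F\|_p\le(2k)^{O(k)}p^k\|F\|_2$ for all $p\ge2$.
\end{enumerate}
For $k\ge2$, some nonzero width-$k$ network on $\R^2$ has at least half of its squared norm in degrees $\Omega(k^{2/\alpha})$. In particular, (b) is tight.
\end{theorem}

Corollary~\ref{cor:agnostic} gives agnostic versions of our results, in which the learner competes with all width-$k$ networks, with no restriction on their weights.

\paragraph{Comparison to Prior Work.}
For signed combinations of ReLUs, Chen, Dou, Goel, Klivans and Meka~\cite{CDGKM23} gave the first algorithm that is polynomial in $d$ and $1/\eps$ for fixed $k$. The exponent was reduced to $O(k^2)$ in~\cite{CN23} and to $O(k)$ in~\cite{DK24}. The running time is also polynomial in $k$ when only a fixed number of weights are negative~\cite{Neg26}. All of these results bound $\sum_i|w_i|$, while~\cite{CKM21} bounds the Lipschitz constant instead. Positive combinations of ReLUs can now be learned to relative error in fully polynomial time~\cite{DDWZ26}; see also~\cite{Zhe26}. In that case there is no cancellation, and $\sum_iw_i$ is comparable to $\|F\|_2$. For smooth activations, one can approximate each neuron by a polynomial~\cite{GKKT17,VW19}. The degree this requires for relative error tends to infinity with $\sum_i|w_i|/\|F\|_2$. We know of no earlier relative-error guarantee for arbitrary signed weights and arbitrary directions.

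The closest work is~\cite{DK24}, whose algorithm we follow. Using Schur polynomials, they prove that for even $t\ge2k$,
\begin{equation}\label{eq:DK}
\|M_t\|_2\le\binom{t}{k-1}(2k)^k\max_{s<2k,\ s\text{ even}}\|M_s\|_2 .
\end{equation}
Our starting point is that the size of the weights does not appear in~\eqref{eq:DK}. However, \eqref{eq:DK} leads to the condition $\sigma\in\W^{2k-2}$, which fails even for two ReLUs. For unit vectors, Theorem~\ref{thm:extra} halves both the exponent of $t$ and the order of the moments needed, and it has the correct dependence on $s$. The exponent gives the exact threshold. The order gives the power of $d$ in Theorem~\ref{thm:alg}. The dependence on $s$ gives the tight bound in Theorem~\ref{thm:poly}(b). Linear bounds on high moments in terms of low ones, proved by interpolation, also appear in work on Gaussian mixtures~\cite{WY20,DWYZ23}.

Known Bernstein inequalities for multivariate networks depend on the separation of the neurons~\cite{Mha05,LMX26}. For ReLUs, no bound in terms of the width alone is possible~\cite{HSX21}. In one variable, Erd\'elyi~\cite{Erd06} proved separation-free inequalities for sums of shifted Gaussians. Difference quotients of neurons, which drive our lower bounds, are the standard way to show that sets of networks are not closed~\cite{PRV21}.

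\paragraph{Our Techniques.}
The degree-$t$ Hermite component of $F$ has norm $|c_t|\|M_t\|_2$. If $k$ directions collide along a circle, the network can imitate a derivative of order $k-1$, and $\|M_t\|_2^2$ grows like $t^{k-1}$. When $\sum_tc_t^2t^{k-1}=\infty$, the mass of the normalized network escapes to infinite degree. This produces infinitely many nearly orthogonal targets, which finitely many noisy samples cannot distinguish.

The main work is to show that no configuration, in any dimension, grows faster. We average $\|M_{2n}\|_2^2$ over a Poisson order $n$ with mean $\lambda$. Because the $v_i$ are unit vectors, this average is exactly the mean square of a $k$-term exponential sum under a Gaussian of variance $\lambda$. Increasing $\lambda$ dilates the Gaussian by a factor proportional to $\sqrt\lambda$, and the Tur\'an--Nazarov inequality controls the effect of this dilation along every ray. The square root is what halves the exponent in~\eqref{eq:DK}. We then remove the averaging, using the fact that the norms $\|M_{2n}\|_2$ are almost increasing.

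This argument works for $s\ge4k$. To reach $s=k-1$, we induct on $k$. Either we can remove a neuron at constant cost, by contracting with vectors orthogonal to it, or all the directions lie close to one line. In the second case, we pass to an affine chart around that line and apply a recursion of the kind behind~\eqref{eq:DK}.

\section{Preliminaries}

\paragraph{Notation.}
For vectors and tensors, $\|\cdot\|_2$ is the Euclidean norm of the entries. For matrices, $\|\cdot\|_{\op}$ is the operator norm. If $T$ is a tensor and $u$ is a vector, then $Tu$ is the contraction of the first index of $T$ with $u$. The orthogonal projection onto a subspace $V$ is $P_V$. Symmetrization of tensors is denoted $\mathrm{Sym}$, and does not increase the norm. Running times count real arithmetic operations, and singular value decompositions are taken to cost polynomial time.

\paragraph{Hermite Analysis and Concentration.}
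Let $h_t$ be the orthonormal Hermite polynomials, so that $\sigma=\sum_tc_th_t$. The Hermite tensor $H_t(x)$ is the symmetric tensor with $\langle H_t(x),v^{\otimes t}\rangle=h_t(v\cdot x)$ for all unit $v$. For any order-$t$ tensor $B$, the polynomial $\langle B,H_t\rangle$ has $L_2$-norm $\|\mathrm{Sym}\,B\|_2$. A network has the orthogonal expansion $F=\sum_t\langle T_t,H_t\rangle$, where
\begin{equation}\label{eq:hermite}
T_t=\E[F(X)H_t(X)]=c_tM_t,\qquad \|F\|_2^2=\sum_t\|T_t\|_2^2,\qquad\|\nabla F\|_2^2=\sum_tt\|T_t\|_2^2 .
\end{equation}
The projection of $F$ onto polynomials of degree at most $D$ in $P_Vx$ has Hermite tensors $P_V^{\otimes t}T_t$ for $t\le D$.

\begin{fact}[Hypercontractivity~\cite{Gro75}]\label{fact:hc}
If $h$ is a polynomial of degree at most $D$ and $p\ge2$, then $\|h\|_p\le(p-1)^{D/2}\|h\|_2$.
\end{fact}

\begin{fact}[\cite{Tro16}]\label{fact:matrix}
Let $S_1,\dots,S_N$ be independent centered $d_1\times d_2$ random matrices. Put $\nu=\max\{\|\sum_j\E S_jS_j^\top\|_\op,\|\sum_j\E S_j^\top S_j\|_\op\}$ and $L^2=\E\max_j\|S_j\|_\op^2$. Then
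\[
\Big(\E\Big\|\sum_jS_j\Big\|_\op^2\Big)^{1/2}=O\Big(\sqrt{\nu\log(d_1+d_2)}+L\log(d_1+d_2)\Big).
\]
\end{fact}

\paragraph{Interpolation and Exponential Sums.}
For a smooth function $\rho$ and real nodes $z_1,\dots,z_k$, not necessarily distinct, Newton's formula states that
\begin{equation}\label{eq:newton}
\rho(z_i)=\sum_{j=0}^{k-1}\rho[z_1,\dots,z_{j+1}]\prod_{l=1}^j(z_i-z_l),\qquad 1\le i\le k.
\end{equation}
The divided difference $\rho[z_1,\dots,z_{j+1}]$ is at most $\sup|\rho^{(j)}|$ in absolute value, where the supremum is over the convex hull of the nodes. For $\rho(z)=z^n$, it is the sum of the $\binom nj$ monomials of degree $n-j$ in $z_1,\dots,z_{j+1}$.

\begin{fact}[Tur\'an--Nazarov Inequality~\cite{Naz93}]\label{fact:tn}
There is a universal constant $C_0$ such that the following holds. Let $\psi(z)=\sum_{j=1}^kw_je^{\ii\omega_jz}$ with real frequencies $\omega_j$, let $I$ be a bounded interval, and let $E\subseteq I$ have positive measure. Then $\sup_I|\psi|\le(C_0|I|/|E|)^{k-1}\sup_E|\psi|$.
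\end{fact}

\section{Technical Results}

This section contains the proofs of Theorems~\ref{thm:extra} and~\ref{thm:poly}. Implied constants are universal in Sections~\ref{sec:extra} and~\ref{sec:extremal}.

\subsection{Extrapolating Moment Tensors}\label{sec:extra}

We start with two lemmas about vectors of arbitrary length. Given $b_1,\dots,b_k\in\R^d$ and real weights $w_i$, write $B_n=\sum_iw_ib_i^{\otimes n}$.

\begin{lemma}\label{lem:trace}
For all $j,l\ge0$, we have $\big\|\sum_iw_i\|b_i\|_2^{2l}\,b_i^{\otimes j}\big\|_2\le\sqrt k\,\|B_{j+2l}\|_2$.
\end{lemma}
\begin{proof}
Fix the first $j$ indices of $B_{j+2l}$, and arrange the remaining entries in a $d^l\times d^l$ matrix. This matrix has rank at most $k$, so the square of its trace is at most $k$ times its squared Euclidean norm. The trace is the corresponding entry of the tensor on the left. Summing over the fixed indices gives the claim.
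\end{proof}

For unit vectors, this is the first inequality of Theorem~\ref{thm:extra}, and it holds for all $t\geq s\geq0$ of equal parity. The next lemma is a variant of the recursion in~\cite{DK24}, with a constant that is only exponential in $k$.

\begin{lemma}\label{lem:recursion}
If $\|b_i\|_2\le1/4$ for all $i$, then $\|B_n\|_2\le8^k2^{-n}\max_{a<k}\|B_a\|_2$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:newton} to $\rho(z)=z^n$ at the nodes $z_i=b_i\cdot u$. Multiply by $w_i$, sum over $i$, and expand all products. This writes $\langle B_n,u^{\otimes n}\rangle$ as a signed sum of at most $\sum_{j<k}\binom nj2^j\le2^{n+k}$ terms. Each term is $\langle B_a,u^{\otimes a}\rangle$, for some $a<k$, times a monomial of degree $n-a$ in the $z_i$.

The identity holds for every $u$. Hence $B_n$ is the corresponding signed sum of tensors $\mathrm{Sym}(B_a\otimes b_{i_1}\otimes\dots\otimes b_{i_{n-a}})$. Each of these has norm at most $4^{k-n}\|B_a\|_2$.
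\end{proof}

We return to unit vectors. The following bound grows too quickly in $t$, but it applies from the optimal order $s=k-1$ onward.

\begin{lemma}\label{lem:short}
Let $k\ge1$. If $t\ge s\ge k-1$ and $t\equiv s\pmod2$, then $\|M_t\|_2\le200^{\,t}\|M_s\|_2$.
\end{lemma}
\begin{proof}
We induct on $k$. For $k=1$, both norms equal $|w_1|$. Let $k\ge2$, so that $s\ge1$, and assume $M_t\ne0$. Define a positive semidefinite matrix $\Sigma$ of trace one by $e^\top\Sigma e=\|M_te\|_2^2/\|M_t\|_2^2$.

\smallskip\noindent\emph{Case 1: $v_i^\top\Sigma v_i\le0.99$ for some $i$.}
Let $e$ range over an orthonormal basis of $v_i^\perp$. The tensor $M_te=\sum_{j\ne i}w_j(v_j\cdot e)v_j^{\otimes(t-1)}$ has $k-1$ terms, and $s-1\ge k-2$. The inductive hypothesis gives
\[
0.01\,\|M_t\|_2^2\le\sum_e\|M_te\|_2^2\le200^{2(t-1)}\sum_e\|M_se\|_2^2\le200^{2(t-1)}\|M_s\|_2^2 ,
\]
which suffices.

\smallskip\noindent\emph{Case 2: $v_i^\top\Sigma v_i>0.99$ for all $i$.}
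Let $u$ be a top unit eigenvector of $\Sigma$, and put $\gamma_i=v_i\cdot u$. The other eigenvalues are below $0.01$, so $\gamma_i^2>0.98$. We can therefore write $v_i=\gamma_i(u+b_i)$, where $b_i\perp u$ and $\|b_i\|_2^2=\gamma_i^{-2}-1<1/16$. Define
\[
B_n=\sum_iw_i\gamma_i^s\,b_i^{\otimes n},\qquad B_n'=\sum_iw_i\gamma_i^t\,b_i^{\otimes n}.
\]
For $a\le k-1\le s$, we obtain $B_a$ from $M_s$ by contracting $s-a$ indices with $u$ and projecting the others onto $u^\perp$. Thus $\|B_a\|_2\le\|M_s\|_2$, and Lemma~\ref{lem:recursion} gives $\|B_n\|_2\le8^k2^{-n}\|M_s\|_2$ for all $n$.

Let $q=(t-s)/2$, so that $\gamma_i^t=\gamma_i^s(1+\|b_i\|_2^2)^{-q}$. Expanding the last factor in a binomial series and using Lemma~\ref{lem:trace}, we get
\[
\|B_j'\|_2\le\sqrt k\sum_{l\ge0}\left|\binom{-q}{l}\right|\|B_{j+2l}\|_2\le\sqrt k\,8^k\,2^{-j}(4/3)^q\|M_s\|_2 .
\]
Finally, expand $(u+b_i)^{\otimes t}$ according to the positions occupied by $u$. Different sets of positions give orthogonal tensors, so
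\[
\|M_t\|_2^2=\sum_{j=0}^t\binom tj\|B_j'\|_2^2\le k\,64^k(5/4)^t(4/3)^t\|M_s\|_2^2 .
\]
Since $k\le2t$, we have $k\,64^k\le128^{2t}$. The total factor is thus at most $200^{2t}$.
\end{proof}

To obtain polynomial growth, fix a parity $\pi\in\{0,1\}$ and define
\[
a_n=\|M_{2n+\pi}\|_2^2,\qquad \Phi(\lambda)=\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}\,a_n .
\]
The sequence $a_n$ is bounded, so $\Phi$ is finite. By Lemma~\ref{lem:trace}, we have $a_n\le k\,a_{n'}$ whenever $n\le n'$.

\begin{proposition}\label{prop:poisson}
If $0<\lambda\le\lambda'$, then $\Phi(\lambda')\le e^{O(k)}(\lambda'/\lambda)^{k-1}\Phi(\lambda)$.
\end{proposition}
\begin{proof}
We have $\|M_{2n+1}\|_2^2=\sum_e\|\sum_iw_i(v_i\cdot e)v_i^{\otimes2n}\|_2^2$, where $e$ ranges over an orthonormal basis of $\R^d$. It therefore suffices to treat $\pi=0$.

The unit tensors $v_i^{\otimes2}$ span at most $k$ dimensions. Hence there are unit vectors $q_1,\dots,q_k\in\R^k$ with $q_i\cdot q_j=(v_i\cdot v_j)^2$. Then $a_n=\sum_{i,j}w_iw_j(q_i\cdot q_j)^n$, and for $G\sim N(0,I_k)$,
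\[
\Phi(\lambda)=\sum_{i,j}w_iw_j\,e^{-\lambda\|q_i-q_j\|_2^2/2}=\E\Big|\sum_jw_je^{\ii\sqrt\lambda\,q_j\cdot G}\Big|^2 .
\]
Write $G=R\zeta$, with $R=\|G\|_2$, and condition on the direction $\zeta$. Put $\psi(z)=\sum_jw_je^{\ii\sqrt\lambda(q_j\cdot\zeta)z}$ and $L=\sqrt{\lambda'/\lambda}\geq 1$. Let $S^2=\E|\psi(R)|^2$. It is enough to prove that
\[
\E|\psi(LR)|^2\le e^{O(k)}L^{2(k-1)}S^2 .
\]

The density of $R$ is $z^{k-1}e^{-z^2/2}/(2^{k/2-1}\Gamma(k/2))$. By Stirling's formula, it is at least $e^{-O(k)}$ on $[\sqrt k,2\sqrt k]$. By Markov's inequality, $|\psi|\le e^{O(k)}S$ on a subset $E$ of this interval with $|E|\ge\sqrt k/2$. For $z\ge0$, Fact~\ref{fact:tn} with $I=[0,z+2\sqrt k]$ gives
\[
|\psi(z)|\le e^{O(k)}\big(1+z/\sqrt k\big)^{k-1}S .
\]
Consequently, $\E|\psi(LR)|^2\le e^{O(k)}L^{2(k-1)}S^2\,\E(1+R/\sqrt k)^{2(k-1)}$. The last expectation is $e^{O(k)}$, because $\E R^{2(k-1)}=\prod_{j=0}^{k-2}(k+2j)\le(3k)^{k-1}$.
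\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:extra}]
For $n\ge1$, Chebyshev's inequality gives $\Pr[\Poi(4n)\ge n]\ge1/2$. Hence $a_n\le2k\,\Phi(4n)$. By Proposition~\ref{prop:poisson}, there is a universal $C_1\ge1$ such that
\begin{equation}\label{eq:an}
a_n\le C_1^k(n/\lambda)^{k-1}\Phi(\lambda)\qquad\text{whenever }n\ge\lambda>0 .
\end{equation}

Suppose first that $s\ge4k$. Write $s=2n_0+\pi$, so that $n_0\ge2k$, and take $\lambda=n_0/(9e^2C_1)$. We split the series for $\Phi(\lambda)$ at $n_0$. For $n\le n_0$, we use $a_n\le ka_{n_0}$. For $n>n_0$, we use~\eqref{eq:an} and $\lambda^n/n!\le(e\lambda/n)^n$. This gives
\[
\Phi(\lambda)\le k\,a_{n_0}+\Phi(\lambda)\sum_{n>n_0}C_1^ke^n(\lambda/n)^{n-k+1}.
\]
In the last sum $k\le n/2$, so its $n$-th term is at most $C_1^{n/2}e^n(9e^2C_1)^{-n/2}=3^{-n}$. The sum is therefore at most $1/2$, and $\Phi(\lambda)\le2k\,a_{n_0}$. Substitute this into~\eqref{eq:an} with $t=2n+\pi$. Since $n/n_0\le2t/s$, we obtain
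\begin{equation}\label{eq:long}
\|M_t\|_2^2\le e^{O(k)}(t/s)^{k-1}\|M_s\|_2^2 .
\end{equation}

Now suppose that $k-1\le s<4k$, and let $s'\in\{4k,4k+1\}$ have the parity of $s$. If $t\le s'$, then~\eqref{eq:long} follows from Lemma~\ref{lem:short}. If $t>s'$, it follows by using Lemma~\ref{lem:short} from $s$ to $s'$, and the previous case from $s'$ to $t$. Since $k\ge2$, the factor $e^{O(k)}$ is at most $C^{k-1}$ for a universal $C$.
\end{proof}

\subsection{The Extremal Network}\label{sec:extremal}

Let $n=k-1\ge1$ and $\theta>0$. For $0\le j\le n$, put $v_j=(\cos j\theta,\sin j\theta)$ and $w_j=(-1)^j\binom nj\theta^{-n}$. Denote the resulting network on $\R^2$ by $F_\theta$, and its moment tensors by $M_t(\theta)$.

\begin{lemma}\label{lem:planar}
For each $t$, there is a number $\mu_t$ such that $\|M_t(\theta)\|_2^2\le\mu_t$ for all $\theta$, and $\|M_t(\theta)\|_2^2\to\mu_t$ as $\theta\to0$. Moreover,
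\[
\mu_t\le(2n-1)!!\;t^n\quad\text{for all }t,\qquad \mu_t\ge(2n-1)!!\;(t/e)^n\quad\text{for }t\ge n .
\]
\end{lemma}
\begin{proof}
Let $S_t$ be a sum of $t$ independent uniform signs, so that $\cos^t\phi=\E e^{\ii\phi S_t}$. Then
\[
\|M_t(\theta)\|_2^2=\sum_{j,l}w_jw_l\cos^t((j-l)\theta)=\E\left|\frac{1-e^{\ii\theta S_t}}{\theta}\right|^{2n}.
\]
The first assertion follows with $\mu_t=\E S_t^{2n}$. This moment counts the sequences in $\{1,\dots,t\}^{2n}$ in which every value occurs an even number of times. Each such sequence arises by pairing up the positions and assigning a value to each pair, which gives the upper bound. Counting only assignments of distinct values gives $\mu_t\ge(2n-1)!!\,n!\binom tn$. Finally, $n!\binom tn\ge(n/e)^n(t/n)^n$.
\end{proof}

\begin{proof}[Proof of the optimality claims in Theorem~\ref{thm:extra}]
As $\theta\to0$, the ratio $\|M_t(\theta)\|_2^2/\|M_s(\theta)\|_2^2$ tends to $\mu_t/\mu_s\ge(t/(es))^{k-1}$.

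For $s\le k-2$, take $k$ pairwise nonparallel unit vectors in $\R^2$. Symmetric tensors of order $s$ on $\R^2$ form a space of dimension $s+1<k$. Hence some nonzero choice of weights has $M_s=0$. On the other hand, $\|M_t\|_2^2\to\sum_iw_i^2>0$ as $t\to\infty$.
\end{proof}

\subsection{Hermite Analysis of Regular Activations}

\begin{lemma}\label{lem:coef}
Let $\sigma$ be $\alpha$-regular and let $t\ge r$. If $t-r$ is odd, then $c_t=0$. If $t-r$ is even, then $e^{-O(t^{\alpha/2})}\le|c_t|\le O(e^{-bt^{\alpha/2}})$ for a constant $b=b(\sigma)>0$.
\end{lemma}
\begin{proof}
Put $n=t-r$. Gaussian integration by parts gives $\sqrt{t!}\,c_t=\E\,\sigma^{(t)}(G)$ for $G\sim N(0,1)$. By Definition~\ref{def:regular}, this equals $\mathrm{Re}(\ii^n)\int_0^\infty\omega^ne^{-\omega^2/2}g(\omega)\,d\omega$. It vanishes for odd $n$. For even $n$,
\[
|c_t|=\sqrt{n!/t!}\int_0^\infty\Pr[\Poi(\omega^2)=n]^{1/2}\,g(\omega)\,d\omega,
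\]
and the prefactor lies in $[1/t,1]$.

For $\omega<\sqrt n/4$, the probability is at most $(e\omega^2/n)^n\le4^{-n}$. The integral of $g$ over the remaining range is $O(e^{-\Omega(n^{\alpha/2})})$. As $\alpha\le2$, this proves the upper bound. For $\omega^2\in[n,n+1]$, the probability is $\Omega((n+1)^{-1/2})$ by Stirling's formula, and $g(\omega)\ge A^{-1}e^{-At^{\alpha/2}}$. Integrating over this range proves the lower bound.
\end{proof}

Below, we also use the upper bound of Theorem~\ref{thm:extra} for $k=1$. In that case it is trivial, since all the $M_t$ have the same norm.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $s$ be the least integer with $s\ge\max\{r,k^{2/\alpha}\}$ and $s\equiv r\pmod2$. Then $s\ge k$ and $s^{\alpha/2}=O(k)$, so $|c_s|\ge e^{-O(k)}$.

\smallskip\noindent\emph{Parts (a) and (b).}
Let $t\ge s$ have the parity of $s$, and put $z=t^{\alpha/2}\ge k$. Then $t/s\le(z/k)^2$. By Theorem~\ref{thm:extra} and Lemma~\ref{lem:coef},
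\[
\|T_t\|_2^2\le(c_t/c_s)^2(Ct/s)^{k-1}\|T_s\|_2^2\le e^{O(k)}(z/k)^{2k}e^{-2bz}\|F\|_2^2 .
\]
Since $(z/k)^{2k}e^{-bz}\le(2/b)^{2k}$, we conclude that
\begin{equation}\label{eq:decay}
\|T_t\|_2^2\le e^{O(k)-bt^{\alpha/2}}\|F\|_2^2 .
\end{equation}
In fact~\eqref{eq:decay} holds for every $t$. For $t\geq s$ of the other parity, $T_t=0$. For $t<s$, we have $t^{\alpha/2}=O(k)$ and $\|T_t\|_2\le\|F\|_2$.

Summing~\eqref{eq:decay} over $t>D$ proves (a). For (b), choose $D=O(k^{2/\alpha})$ so that the factor in~\eqref{eq:decay} is at most $e^{-bt^{\alpha/2}/2}$ for all $t>D$. Then~\eqref{eq:hermite} gives $\|\nabla F\|_2^2\le(D+O(1))\|F\|_2^2$.

\smallskip\noindent\emph{Part (c).}
The function $\kappa(u)=\cos\sqrt u$ satisfies $\kappa'(u)=-\frac12\int_0^1\kappa(\tau^2u)\,d\tau$. By induction, $|\kappa^{(j)}|\le1$ on $[0,\infty)$ for all $j$. By Taylor's formula, $\sigma(z)$ is an affine function plus $z^r\rho(z^2)$, where
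\[
\rho(u)=\int_0^1(1-\tau)^{r-1}\int_0^\infty\kappa(\tau^2\omega^2u)\,g(\omega)\,d\omega\,d\tau .
\]
For $u\ge0$ and $j<k$, we thus have $|\rho^{(j)}(u)|\le\int_0^\infty\omega^{2j}g(\omega)\,d\omega\le(2k)^{O(k)}$.

Put $z_i=v_i\cdot x$ and $F_0(x)=\sum_iw_iz_i^r\rho(z_i^2)$. Applying~\eqref{eq:newton} at the nodes $z_i^2$ gives
\[
F_0(x)=\sum_{j=0}^{k-1}\rho[z_1^2,\dots,z_{j+1}^2]\sum_{J\subseteq\{1,\dots,j\}}\Big(\prod_{l\in J}(-z_l^2)\Big)\big\langle M_{r+2(j-|J|)},\,x^{\otimes(r+2(j-|J|))}\big\rangle .
\]
Every order $t$ that appears satisfies $r\le t\le2k$ and $t\equiv r\pmod 2$. Therefore $\|M_t\|_2\le\|F\|_2/|c_t|\le e^{O(k)}\|F\|_2$. Let $R$ be the norm of the projection of $x$ onto the span of the $v_i$. Then $|z_l|\le R$ and $|\langle M_t,x^{\otimes t}\rangle|\le\|M_t\|_2R^t$, so
\[
|F_0(x)|\le(2k)^{O(k)}(1+R^{2k})\|F\|_2 .
\]
Since $R^2$ is a sum of at most $k$ squared standard Gaussians, $\|R^{2k}\|_p=\|R^2\|_{kp}^k\le(2k^2p)^k$. Hence $\|F_0\|_p\le(2k)^{O(k)}p^k\|F\|_2$. The difference $F-F_0$ is affine, so Fact~\ref{fact:hc} gives $\|F-F_0\|_p\le\sqrt p\,(\|F\|_2+\|F_0\|_2)$. This proves (c).

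\smallskip\noindent\emph{Tightness.}
Consider $F_\theta$, with $n=k-1$, and let $\delta>0$. By Lemma~\ref{lem:planar}, the degrees $t\le\delta s$ contribute at most $(2n-1)!!\,(\delta s)^n\|\sigma\|_2^2$ to $\|F_\theta\|_2^2$. For small $\theta$, the degree $s$ alone contributes at least $(2n-1)!!\,(s/e)^ne^{-O(k)}$. Since $k\le2n$, the second quantity is the larger one if $\delta=\delta(\sigma)<1$ is small enough. At least half of $\|F_\theta\|_2^2$ then lies in degrees above $\delta s=\Omega(k^{2/\alpha})$.
\end{proof}

\section{Algorithm and Analysis: Proofs of Theorems~\ref{thm:main} and~\ref{thm:alg}}

For each parity $\pi$, let $s_\pi$ be the least integer $s\ge k$ of that parity with $c_s\ne0$, if there is one. Let $m$ be the largest of $k$ and those $s_\pi$ that exist. For $t>m$ of parity $\pi$, define
\[
\beta_t=(c_t/c_{s_\pi})^2(Ct)^{k-1}\quad\text{if }c_t\ne0,\qquad\beta_t=0\quad\text{otherwise},
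\]
where $C$ is the constant of Theorem~\ref{thm:extra}. If $\sigma\in\W^{k-1}$, then $\sum_t\beta_t<\infty$. In that case, we choose $D\ge m$ and define $\Gamma$ so that
\begin{equation}\label{eq:params}
\sum_{t>D}\beta_t\le\eps^2/8,\qquad\Gamma=m+\sum_{m<t\le D}t\beta_t .
\end{equation}
These parameters depend only on $\sigma$, $k$ and $\eps$. The algorithm has the same outline as that of~\cite{DK24}. The estimators used in Steps 1 and 3 are specified in the proofs below.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-To-Relative-Error}
\begin{enumerate}
\item For $t=1,\dots,m$, compute an estimate $\hat T_t$ of $\E[yH_t(X)]$.
\item Let $V$ be the span of the top $\min\{k,d\}$ eigenvectors of the form $u\mapsto\sum_{t=1}^m\|\hat T_tu\|_2^2$.
\item Take an orthonormal Hermite basis of the polynomials of degree at most $D$ in $P_Vx$. Using fresh samples, estimate $\E[y\,h(X)]$ for each basis element $h$.
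\item Output the polynomial $\tilde F$ with these coefficients.
\end{enumerate}
\end{minipage}}
\bigskip

Let $\Pi$ denote the orthogonal projection onto the space of polynomials in Step 3.

\begin{proposition}\label{prop:subspace}
Let $F$ be a width-$k$ network whose Hermite tensors satisfy $\sum_{t=1}^m\|\hat T_t-T_t\|_2^2\le\Delta^2$. Then
\[
\|F-\Pi F\|_2^2\le4\Gamma\Delta^2+\eps^2\|F\|_2^2/8 .
\]
\end{proposition}
\begin{proof}
Let $K$ be the matrix of the map $u\mapsto(T_1u,\dots,T_mu)$, and define $\hat K$ likewise. Then $\|\hat K-K\|_2\le\Delta$. The matrix $K$ has rank at most $k$, since it annihilates every vector orthogonal to all the $v_i$. By the Eckart--Young theorem, $\|\hat KP_{V^\perp}\|_2\le\Delta$, and so $\|KP_{V^\perp}\|_2\le2\Delta$. Put $E_t=\sum_u\|T_tu\|_2^2$, where $u$ ranges over an orthonormal basis of $V^\perp$. We have shown that $\sum_{t=1}^mE_t\le4\Delta^2$.

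Let $t>m$ have parity $\pi$, with $c_t\ne0$, and let $s=s_\pi$. The tensor $M_tu=\sum_iw_i(v_i\cdot u)v_i^{\otimes(t-1)}$ is itself a moment tensor with $k$ terms, and $s-1\ge k-1$. Applying Theorem~\ref{thm:extra} to each $M_tu$, and to $M_t$, gives
\[
E_t\le\beta_tE_s\le4\Delta^2\beta_t,\qquad\|T_t\|_2^2\le\beta_t\|T_s\|_2^2\le\beta_t\|F\|_2^2 .
\]
The outer bounds also hold when $c_t=0$.

The projection $I-P_V^{\otimes t}$ is dominated by the sum of the $t$ commuting projections that apply $P_{V^\perp}$ to a single index. Since $T_t$ is symmetric, it follows that $\|T_t-P_V^{\otimes t}T_t\|_2^2\le tE_t$. Therefore
\[
\|F-\Pi F\|_2^2\le\sum_{t=1}^DtE_t+\sum_{t>D}\|T_t\|_2^2\le4\Gamma\Delta^2+\|F\|_2^2\sum_{t>D}\beta_t . \qedhere
\]
\end{proof}

We have $\E[yH_t(X)]=T_t$. By Proposition~\ref{prop:subspace}, the algorithm has relative error at most $\eps$ provided that
\begin{equation}\label{eq:goal}
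\Delta\le\frac{\eps\|F\|_2}{\sqrt{32\Gamma}}\qquad\text{and}\qquad\|\tilde F-\Pi F\|_2\le\frac{\eps\|F\|_2}{2}.
\end{equation}
By Markov's inequality, it is enough to make the root mean square of each of these two errors at most $1/5$ of its target.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here we only know that $\|y\|_2^2\le2\|F\|_2^2$, so we truncate the test functions. Let $h$ be a polynomial of degree at most $D$ with $\|h\|_2\le1$. We estimate $\E[yh]$ by the average of $yh\mathbf 1\{|h|\le B\}$ over $N$ samples. The variance is at most $B^2\|y\|_2^2/N$. By Cauchy--Schwarz and Fact~\ref{fact:hc}, the squared bias is at most $\|y\|_2^2\,\E[h^4]/B^2\le9^D\|y\|_2^2/B^2$. With $B^2=3^D\sqrt N$, the mean squared error is at most $4\cdot3^D\|F\|_2^2/\sqrt N$.

Step 1 estimates at most $md^m$ such quantities, one for each tensor entry. Step 3 estimates at most $\binom{D+k}{k}$. Hence $N=O_{\sigma,k,\eps}(d^{2m})$ samples ensure~\eqref{eq:goal} with probability $9/10$. The running time is $O_{\sigma,k,\eps}(d^{O(m)})$.
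\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\sigma\in\W^0$, we have $k\ge2$. By Lemma~\ref{lem:planar} and Fatou's lemma,
\[
\liminf_{\theta\to0}\|F_\theta\|_2^2\ge\sum_{t\ge k-1}c_t^2(t/e)^{k-1}=\infty .
\]
For each fixed $t$, the degree-$t$ component of $F_\theta$ has squared norm at most $c_t^2\mu_t$. So the unit-norm networks $F_\theta/\|F_\theta\|_2$ converge weakly to zero. We can thus choose among them an infinite sequence $f_1,f_2,\dots$ with $\langle f_i,f_j\rangle<1/2$, and hence $\|f_i-f_j\|_2>1$, for all $i\ne j$.

Fix a learner that uses $N$ samples. Let $\mathbf P_j$ be the joint law of the samples and its random choices when the target is $f_j$. Let $\mathbf P_0$ be the corresponding law when the labels are pure $N(0,\eta^2)$ noise. Then $\mathrm{KL}(\mathbf P_j\,\|\,\mathbf P_0)=N/(2\eta^2)$ for every $j$. The events $\mathcal E_j=\{\|\tilde F-f_j\|_2\le1/2\}$ are disjoint, so $\mathbf P_0(\mathcal E_j)\to0$. The data processing inequality gives
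\[
\mathbf P_j(\mathcal E_j)\log\frac1{\mathbf P_0(\mathcal E_j)}\le\frac N{2\eta^2}+\log2 .
\]
Hence the success probability $\mathbf P_j(\mathcal E_j)$ tends to zero.
\end{proof}

\begin{remark}\label{rem:noiseless}
For $\sigma=\relu^\ell$, with $\ell\geq1$ an integer, and $k=\ell+2$, no noise is needed. The case $\ell=1$ is the example of~\cite{DK24}. Take the directions of Section~\ref{sec:extremal}, and choose nonzero weights with $M_\ell=0$. The network $F$ is nonzero, because its $\ell$-th derivative jumps across the line $v_j^\perp$ whenever $w_j\neq0$. It vanishes wherever all the $v_j\cdot x$ have the same sign, which has probability $1-O(k\theta)$. For small $\theta$, with high probability all $N$ labels are zero under both $F$ and $-F$. No hypothesis is within $\|F\|_2/2$ of both.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:coef}, we have $m\le k+1$, and for $t>m$,
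\[
t\beta_t\le e^{O(k)}t^ke^{-2b\sqrt t}\le(2k)^{O(k)}e^{-b\sqrt t}.
\]
In~\eqref{eq:params} we may therefore take $D=O\big((k\log(2k)+\log(1/\eps))^2\big)$, and then $\Gamma\le(2k)^{O(k)}$. The estimators below commute with rescaling the labels, so assume $\|F\|_2=1$. Theorem~\ref{thm:poly}(c) gives $\|y\|_p\le(2k)^{O(k)}p^k$ for all $p\ge2$.

\smallskip\noindent\emph{Step 1.}
Let $\bar d=d^{\lceil m/2\rceil}\le d^{\lfloor k/2\rfloor+1}$. For $t\le m$, view $Z=yH_t(X)$ as a $d^{\lfloor t/2\rfloor}\times d^{\lceil t/2\rceil}$ matrix. Let $\bar Z$ be its average over $N$ samples, and let $\hat T_t$ be the rank-$k$ truncation of the singular value decomposition of $\bar Z$. As a matrix, $T_t$ has rank at most $k$. So $\hat T_t-T_t$ has rank at most $2k$ and operator norm at most $2\|\bar Z-T_t\|_\op$. Thus
\[
\|\hat T_t-T_t\|_2\le2\sqrt{2k}\,\|\bar Z-T_t\|_\op .
\]

We apply Fact~\ref{fact:matrix} to $N$ independent copies of $Z-T_t$. For a unit vector $u$ of the appropriate dimension, each of $Zu$ and $Z^\top u$ has at most $\bar d$ coordinates. Each coordinate is $y$ times a polynomial of degree at most $m$ and norm at most one. By Cauchy--Schwarz and Fact~\ref{fact:hc}, we get $\nu\le N\bar d\,3^m\|y\|_4^2$.

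Next, let $p=\max\{2,\log N\}$. We bound the maximum in the definition of $L$ by the $\ell_p$-norm, and apply Fact~\ref{fact:hc} to the $d^t$ entries of $H_t$. This gives
\[
L\le2N^{1/p}\big(\E\|Z\|_2^p\big)^{1/p}\le2e\,\|y\|_{2p}\,d^{m/2}(2p)^{m/2}.
\]
Since $d^{m/2}\le\bar d$, the root mean square of the total error $\Delta$ is at most
\[
(2k)^{O(k)}\left(\sqrt{\frac{\bar d\log(2d)}{N}}+\frac{\bar d\log(2d)\,p^{O(k)}}{N}\right).
\]
This is small enough for~\eqref{eq:goal} when $N=\bar d\,\eps^{-2}(k\log(d/\eps))^{C'k}$, for a large constant $C'=C'(\sigma)$.

\smallskip\noindent\emph{Step 3.}
We use empirical means, analyzed as in~\cite{DK24}. For a basis element $h$, H\"older's inequality and Fact~\ref{fact:hc} give
\[
\E[y^2h^2]\le\|y\|_{2D+2}^2\|h\|_{2+2/D}^2\le e^2\|y\|_{2D+2}^2\le(2kD)^{O(k)} .
\]
There are at most $(D+1)^k$ basis elements. So $\eps^{-2}(k\log(1/\eps))^{O(k)}$ samples give the second condition in~\eqref{eq:goal}.

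Processing one sample takes time $(dk\log(1/\eps))^{O(k)}$, and the matrix computations take time $(2d)^{O(k)}$. This gives the stated running time.
\end{proof}

The bound in Proposition~\ref{prop:subspace} on $\|F-\Pi F\|_2$ is linear in $\Delta$. As a result, the algorithm also tolerates labels that do not come from a network.

\begin{corollary}[Agnostic Learning]\label{cor:agnostic}
Let $\sigma$ be $\alpha$-regular, $d\ge2$ and $0<\eps<1/10$. Let $X\sim N(0,I_d)$, and let $y\in[-1,1]$ be jointly distributed with $X$ in an arbitrary way. Let $\OPT$ be the infimum of $\|y-F(X)\|_2$ over all width-$k$ networks. With probability $9/10$, one can find $\tilde F$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\|y-\tilde F\|_2\le(2k)^{O(k)}\OPT+\eps$, in time $(dk\log(1/\eps))^{O(k)}\eps^{-2}$;
\item $\|y-\tilde F\|_2\le\OPT+\eps$, in time $d^{O((k+\log(1/\eps))^{2/\alpha})}$.
\end{enumerate}
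\end{corollary}
\begin{proof}
Let $\eps'=\eps(2k)^{-C'k}$ for a large constant $C'$. The zero network has error at most $1$. So there is a network $F$ with $\|y-F\|_2\le\min\{1,\OPT+\eps'\}$, and it satisfies $\|F\|_2\le2$. We estimate all correlations by empirical means. Each summand has variance at most one, because $|y|\le1$.

For (a), run the algorithm with parameter $\eps'$, and with total estimation error at most $\eps'$ in each of Steps 1 and 3. By Bessel's inequality, Proposition~\ref{prop:subspace} applies to $F$ with $\Delta=\|y-F\|_2+\eps'$. The claim follows from
\[
\|y-\tilde F\|_2\le\|y-\Pi y\|_2+\eps'\le\|y-F\|_2+\|F-\Pi F\|_2+\eps' .
\]
For (b), Theorem~\ref{thm:poly}(a) gives $D=O((k+\log(1/\eps))^{2/\alpha})$ with $\|F^{>D}\|_2\le\eps/3$. The projection of $y$ onto all polynomials of degree at most $D$ on $\R^d$ then has error at most $\OPT+2\eps/3$. We estimate its coefficients to total error $\eps/3$.
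\end{proof}

\section{Conclusions}

With noisy labels, a bound on the weights is needed for learning width-$k$ networks exactly when the activation has fewer than $k-1$ square-integrable derivatives. The three-ReLU obstruction is one case of this rule, and the common smooth activations meet no obstruction at any width. The reason is that no $k$ neurons cancel to a higher order than a finite difference along a circle.

Three questions remain open. First, we work in the model of~\cite{DK24}, with unit directions and no biases, and we do not know whether Theorem~\ref{thm:poly} extends to biased neurons of different norms with polynomial dependence on $k$ in part (b). Second, outside the smooth range, we have settled the case of exact labels only for powers of the ReLU. Third, an algorithm that uses the labels nonlinearly might make the exponent of $d$ in Theorem~\ref{thm:alg} independent of $k$.

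\end{document}
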